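# A criterion for the convergence of greedy expansions with prescribed coefficients in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider greedy expansions with prescribed positive coefficients $c_n$ in real Hilbert spaces, with symmetric dictionaries and exact selection of expanding elements. Let $c_n\to0$ and $S_n=c_1+\dots+c_n\to\infty$. Convergence was known to be guaranteed if $\sum c_n^2<\infty$ or $c_n=o(1/\sqrt n)$, and to fail for a particular sequence of order $1/\sqrt n$. We describe all such sequences that guarantee convergence for every dictionary and every element. The criterion is the divergence of a family of numerical series given by an explicit recursion, and it requires no regularity of the coefficients. For nonincreasing coefficients it becomes $\liminf c_nS_n=0$. Without monotonicity, some sequences of order $(\ln n)^\beta/\sqrt n$ guarantee convergence if $\beta\le1/2$, and none do if $\beta>1/2$.

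**Keywords:** greedy expansion, prescribed coefficients, Hilbert space, convergence criterion

**MSC 2020:** 41A58, 41A65

## 1 Introduction

Greedy expansions whose coefficients are chosen before the expanded element is known go back to V. N. Temlyakov [1,2], who studied them in Banach spaces. We work with the following Hilbert space version.

**Definition 1.1.** Let $H$ be a real Hilbert space. A *symmetric unit-normed dictionary* is a set $D=-D$ of unit vectors whose span is dense in $H$. Given positive numbers $\{c_n\}_{n=1}^\infty$ and $f\in H$, put $r_0=f$ and, for $n\ge1$, choose $e_n\in D$ and define $r_n$ so that
$$(r_{n-1},e_n)=\sup_{e\in D}(r_{n-1},e),\qquad r_n=r_{n-1}-c_ne_n .$$
Every series $\sum c_ne_n$ obtained in this way is a *realization of the greedy expansion* of $f$ in $D$ with the prescribed coefficients $\{c_n\}$.

In the terminology of [1,2], the weakness sequence equals 1 throughout this paper. A realization converges to $f$ exactly when $r_n\to0$. We call $\{c_n\}$ *universal* if this happens for all $H$, $D$, $f$ and all realizations. The case $H=\mathbb R$ shows that a universal sequence satisfies
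$$c_n\to0,\qquad S_n:=c_1+\dots+c_n\to\infty. \tag{1}$$

Two conditions are known to imply universality under (1). The first is $\sum c_n^2<\infty$ (see [3, Theorem 2], and [1,2] for Banach spaces). The second, due to Ar. R. Valiullin and Al. R. Valiullin [4, Theorem 2.2], is $c_n=o(1/\sqrt n)$. They also constructed a monotone sequence $c_n\asymp1/\sqrt n$ and an expansion whose only realization does not converge to $f$ [4, Theorem 2.1]. So $o$ cannot be replaced by $O$, but these results do not decide whether a given sequence is universal. Later, Oliaro, Tomatis and the authors of [4] proved that (1) alone suffices in finite-dimensional spaces and for certain special dictionaries [5].

For the weak greedy algorithm, whose coefficients depend on $f$, the weakness sequences that guarantee convergence were described by Temlyakov [6] and, in closed form, by Novikov [7]. Here we obtain a complete description for prescribed coefficients. It contains both sufficient conditions above and the negative result of [4].

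## 2 Main results

For $\delta>0$ define $b_n=b_n(\delta)$ and $\lambda_n=\lambda_n(\delta)$ by
$$b_0=0,\qquad b_n=\max\Big\{|b_{n-1}-c_n|,\ \frac{\delta}{S_n}\Big\},\qquad \lambda_n=b_n-|b_{n-1}-c_n|. \tag{2}$$
The map $b\mapsto|b-c_n|$ describes a greedy step on the real line. In (2) the result is raised to the level $\delta/S_n$ whenever it falls below that level, and $\lambda_n$ is the amount added. Universality is decided by the series
$$\sum_{n=1}^\infty\frac{\lambda_n(\delta)}{S_n}. \tag{3}$$

We begin with the negative result.

**Theorem 2.1.** *Let positive numbers $c_n$ satisfy (1), and let (3) converge for some $\delta>0$. Then there are a separable Hilbert space $H$, a symmetric unit-normed dictionary $D\subset H$ and $f\in H$ for which the greedy expansion with the coefficients $\{c_n\}$ has exactly one realization, and this realization diverges in norm.*

The positive result is its converse.

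**Theorem 2.2.** *Let positive numbers $c_n$ satisfy (1), and let (3) diverge for every $\delta>0$. Then $\{c_n\}$ is universal.*

Thus, **a positive sequence is universal if and only if it satisfies (1) and the series (3) diverges for every $\delta>0$.** This criterion has consequences that do not involve the recursion.

**Theorem 2.3.** *Let positive numbers $c_n$ satisfy (1).*

*(a) If $\{c_n\}$ is nonincreasing, then it is universal if and only if $\liminf c_nS_n=0$.*

*(b) The sequence is universal if for every $\delta>0$*
$$\limsup_{n\to\infty}\frac1{S_n}\sum_{k\le n,\ c_kS_k\le\delta}c_k>\frac12 .$$
*In particular, it is universal if $\liminf\,(c_1^2+\dots+c_n^2)/\ln S_n=0$.*

*(c) If the sequence is universal, then $\sum S_n^{-2}=\infty$.*

Part (b) covers square-summable sequences. It also covers $c_n=o(1/\sqrt n)$, since then $c_nS_n\to0$. The next theorem shows how much the order of the coefficients determines.

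**Theorem 2.4.** *Let $0<u_n/2\le u_{n+1}\le u_n$, $u_n\to0$ and $U_n=u_1+\dots+u_n\to\infty$. All positive sequences $c_n\asymp u_n$ are universal if and only if $\liminf u_nU_n=0$. At least one of them is universal if and only if $\sum U_n^{-2}=\infty$.*

For example, consider the sequences of order $(\ln n)^\beta/\sqrt n$. All of them are universal if $\beta<0$, some but not all if $0\le\beta\le1/2$, and none if $\beta>1/2$.

## 3 Proof of Theorem 2.1

Multiplying all $c_n$ by $t>0$ and $\delta$ by $t^2$ leaves (3) unchanged. We may therefore assume that $c_n\le1$. Fix $\delta$ for which (3) converges.

We shall construct a divergent sequence of vectors $P_n$ and positive numbers $a_n$ such that the vectors $e_n=(P_{n-1}-P_n)/c_n$ have unit norm and
$$|(P_m,e_k)|\le a_m=(P_m,e_{m+1})\qquad(m\ge0,\ k\ge1). \tag{4}$$
As in the counterexamples of [4,8], new orthogonal directions are introduced along the way, and the expanding elements form the dictionary.

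Our vectors have three orthogonal components, $P_n=M_n+V_n+R_n$. The first imitates the expansion on the line. The second keeps $a_n$ above a slowly falling level $\eta_n$. The third rotates slowly and prevents convergence.

The proof has five parts. We define the numerical parameters and $R_n$, construct the other two components, verify (4) for $k\le m$ and for $k>m$, and finally make the realization unique.

**1. The parameters.** Put $\eta_0=\min\{\delta,1/10\}$ and $C=\max\{2,\delta/c_1\}$, so that $b_n\le C$. For integers $l\ge0$ let
$$L_l=C+2+\sum_{n:\,S_n\le2^l}\lambda_n,\qquad N(l)=3\cdot2^lL_l/\eta_0 .$$
The numbers $N(l)$ increase and are at least 120. The convergence of (3) gives $\sum 2^{-l}L_l<\infty$.

Let $\Gamma(s)\in L^2(\mathbb R)$ be the function $u\mapsto(4/\pi)^{1/4}e^{-2(u-s)^2}$. Then $(\Gamma(s),\Gamma(s'))=e^{-(s-s')^2}$. Let $\varepsilon\in(0,1]$ be a parameter to be chosen below.

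We define $a_n\ge\eta_n>0$ and $\tau_n\ge1$ inductively, starting from $a_0=\eta_0$, $\tau_0=1$ and $R_0=\varepsilon\Gamma(0)$. Write $\alpha_n=a_n-\eta_n$ and $s_n=\ln\tau_n$. Call step $n$ a *crossing* if $c_n>a_{n-1}$. Put
$$x_n=|a_{n-1}-c_n|,\qquad \tau_n=\tau_{n-1}+\max\{c_n-a_{n-1},0\},\qquad \Delta_n=s_n-s_{n-1},$$
$$R_n=\varepsilon\exp\Big(-\sum_{j\le n}\Delta_j^2\Big)\Gamma(s_n),\qquad G_n=\|R_{n-1}\|^2-\|R_n\|^2,$$
$$y_n=\sqrt{x_n^2+G_n},\qquad \xi_n=y_n-x_n .$$
Let $N_n=N(l)$, where $\eta_02^{-l-1}<\eta_{n-1}\le\eta_02^{-l}$. There are three types of steps.

- *Type 0:* $c_n\le\alpha_{n-1}$. Here $y_n=x_n\ge\eta_{n-1}$. Put $\eta_n=\eta_{n-1}$ and $a_n=y_n$.
- *Type 1:* $c_n>\alpha_{n-1}$ and $y_n\ge\eta_{n-1}$. Such a step is a crossing. Again put $\eta_n=\eta_{n-1}$ and $a_n=y_n$.
- *Type 2:* $y_n<\eta_{n-1}$. Put $a_n=\eta_n$, where $(N_n+2)\eta_n^2=(N_n+1)\eta_{n-1}^2+y_n^2$. Then $y_n<\eta_n<\eta_{n-1}$.

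In all cases $0.9\,\eta_{n-1}\le\eta_n\le\eta_{n-1}$ and
$$a_n^2-y_n^2=(N_n+1)(\eta_{n-1}^2-\eta_n^2). \tag{5}$$
Factoring both sides gives
$$N_n(\eta_{n-1}-\eta_n)\le a_n-y_n\le3N_n(\eta_{n-1}-\eta_n). \tag{6}$$
The definition of $R_n$ gives
$$(R_n,R_{n-1}-R_n)=0,\qquad (R_{n-1},R_{n-1}-R_n)=G_n. \tag{7}$$
If step $n$ is not a crossing, then $R_n=R_{n-1}$ and $\Delta_n=G_n=\xi_n=0$. At a crossing, $x_n\le c_n\le1$ and
$$\Delta_n\le\frac{x_n}{\tau_{n-1}},\qquad G_n\le2\varepsilon^2\Delta_n^2,\qquad \xi_n\le\frac{G_n}{2x_n}\le\frac{\varepsilon^2x_n}{\tau_{n-1}^2}. \tag{8}$$
In particular, $a_n\le2$ for all $n$. Since $\tau_n\le2\tau_{n-1}$, we have $\sum(\tau_n-\tau_{n-1})/\tau_{n-1}^2\le2$. Hence $\sum\Delta_n^2\le2$ and $\sum\xi_n\le2$.

**Lemma 3.1.** *We have $\tau_n\to\infty$. There is $\gamma\in(0,1)$, independent of $\varepsilon$, such that $\eta_n\ge\gamma/\tau_n$ for all $n$.*

**Proof.** We first show that
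$$S_n\le2^l\quad\Longrightarrow\quad\eta_n>\eta_02^{-l-1}. \tag{9}$$
Suppose that the first $n$ with $\eta_n\le\eta_02^{-l-1}$ satisfies $S_n\le2^l$. Let $m$ be the first index with $\eta_m\le\eta_02^{-l}$. Then $\eta_m-\eta_n\ge0.4\,\eta_02^{-l}$.

For $m<i\le n$ we have $N_i=N(l)$ and $\eta_i\le\delta/S_i\le b_i$. The numbers $E_i=|a_i-b_i|$ satisfy
$$E_i\le E_{i-1}+\lambda_i+\xi_i-N(l)(\eta_{i-1}-\eta_i).$$
For types 0 and 1 this is the triangle inequality. For type 2 we have $a_i=\eta_i\le b_i$, so $E_i\le E_{i-1}+\lambda_i-(a_i-x_i)$, and (6) applies. Summing and using $E_m\le C$, we obtain $1.2L_l\le N(l)(\eta_m-\eta_n)\le L_l$. This contradiction proves (9).

Now let $l\ge0$ be the least integer with $S_n\le2^l$. Sum the identities $c_i=a_{i-1}-x_i+2(\tau_i-\tau_{i-1})$. By (6) and (9),
$$S_n\le1+2\tau_n+3\sum_{i\le n}N_i(\eta_{i-1}-\eta_i)\le1+2\tau_n+9\sum_{j\le l}L_j .$$
The last sum is $o(2^l)$ and does not depend on $\varepsilon$. Also, $S_n>2^{l-1}$ if $l\ge1$. Since $\tau_n\ge1$, we get $2^l\le C'\tau_n$ with $C'$ independent of $n$ and $\varepsilon$. Together with (9), this proves the lemma. □

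From now on $\varepsilon=\gamma/20$. By (8), at every crossing
$$G_n\le x_n\eta_{n-1}^2/100,\qquad \xi_n\le x_n\eta_{n-1}/100. \tag{10}$$

**Lemma 3.2.** *Let step $k$ be a crossing, let $m\ge0$, and put $n=\max\{m,k-1\}$. Let $\nu$ be the number of crossings $j$ with $k<j\le m$ or $m<j<k$. If $m\ge k$ or $\nu\ge1$, then*
$$\frac{|(R_m,R_{k-1}-R_k)|}{c_k}\le\frac{\eta_m}4\big(1-(1-\eta_n)^\nu\big). \tag{11}$$

**Proof.** Put $\mu=\min\{1,\nu/\tau_n\}$. By Lemma 3.1, the right side of (11) is at least
$$\frac{\gamma(1-e^{-\gamma\mu})}{4\tau_m}\ge\frac{\gamma^2\mu}{8\tau_m}=\frac{50\varepsilon^2\mu}{\tau_m}.$$
Let $t=s_m-s_k$ if $m\ge k$, and $t=s_{k-1}-s_m$ otherwise. A crossing increases $\tau$ by at most 1, so $1-e^{-t}\le\mu$ and $t\le\mu e^t$. Write $\Delta=\Delta_k$ and recall that $\Delta/c_k\le1/\tau_{k-1}$.

If $m\ge k$, then $1/\tau_{k-1}\le2e^t/\tau_m$, and the left side of (11) is at most
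$$\frac{\varepsilon^2}{c_k}\big(e^{-t^2-\Delta^2}-e^{-(t+\Delta)^2}\big)\le\frac{2\varepsilon^2te^{-t^2}}{\tau_{k-1}}\le\frac{4\varepsilon^2\mu e^{2t-t^2}}{\tau_m}\le\frac{11\varepsilon^2\mu}{\tau_m}.$$
If $m<k$ and $\nu\ge1$, then $\Delta\le\mu$, and the left side is at most
$$\frac{\varepsilon^2}{c_k}\big(e^{-t^2}-e^{-\Delta^2-(t+\Delta)^2}\big)\le\frac{2\varepsilon^2(t+\Delta)e^{-t^2}}{\tau_{k-1}}\le\frac{6\varepsilon^2\mu}{\tau_m}.\qquad\square$$

**2. The vectors.** We work in $H_1\oplus H_2\oplus L^2(\mathbb R)$, where $H_1$ and $H_2$ have orthonormal bases $\{z_n,z_n'\}_{n\ge0}$ and $\{\zeta_j\}_{j\ge1}$. With $N_0=0$, put
$$V_n=\sum_{j\ge1}\sqrt{N_j-N_{j-1}}\,\min\{\eta_n,\eta_{j-1}\}\,\zeta_j .$$
Then $\|V_n\|^2\le\sum_lN(l)\eta_0^24^{-l}<\infty$, and
$$V_{k-1}-V_k=(\eta_{k-1}-\eta_k)\sum_{j\le k}\sqrt{N_j-N_{j-1}}\,\zeta_j.$$
Writing $\sigma_k=N_k(\eta_{k-1}-\eta_k)$, we obtain
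$$0\le(V_m,V_{k-1}-V_k)\le\sigma_k\eta_m,\quad\text{with equality on the right if }m\ge k-1. \tag{12}$$

We shall define $v_n,w_n\in H_1$ with
$$\|v_n\|=1,\qquad\|w_n\|^2=2,\qquad(v_n,w_n)=1, \tag{13}$$
starting from $v_0=z_0$ and $w_0=z_0+z_0'$. Put $M_n=\alpha_nv_n+\eta_nw_n$ and $d_n=\alpha_n+2\eta_n$. Then
$$(M_n,v_n)=a_n,\qquad(M_n,w_n)=d_n,\qquad\|M_n\|^2=a_n^2+\eta_n^2=\alpha_na_n+\eta_nd_n .$$

When discussing a single step $n$, we omit indices. The letters $a,\alpha,\eta,d,v,w,M$ have index $n-1$, and their primed versions have index $n$. The letters $c,x,y,\xi,G,N,\sigma$ have index $n$. Note that $a\le d\le2a$. For types 1 and 2 we have $d\le2$, and hence $\alpha/d\le1-\eta$.

By (7) and (12), the requirement $(P_{n-1},e_n)=a$ means that
$$\|M\|^2-(M,M')+\sigma\eta+G=ca. \tag{14}$$
By (5), $\|P_{n-1}\|^2-\|P_n\|^2=a^2-x^2=2ac-c^2$. So (14) also implies $\|e_n\|=1$ and $(P_n,e_n)=a-c$. We now arrange (13) and (14) for each type.

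*Type 0.* Put $v'=v$ and $w'=w$. Then $e_n=v$, and (14) holds.

*Type 1.* For a parameter $\theta\in(-1,1)$ put
$$w'=-\theta w+\sqrt{2(1-\theta^2)}\,z_n,\qquad v'=-\theta v-\tfrac{1-\theta}2(w-w').$$
Relations (13) follow from $\|w-w'\|^2=4(1+\theta)$, $(v,w')=-\theta$ and $(w,w')=-2\theta$. Let $\psi(\theta)=\theta a+(1-\theta^2)d/2$. Then $(M,v')=-\psi(\theta)$ and $(M,w')=-\theta d$, so (14) becomes
$$F(\theta):=\alpha'\psi(\theta)+\theta\eta d=ax-\eta^2-G. \tag{15}$$

We have $\psi(\alpha/d)=a$ and $F(\alpha/d)=\alpha'a+\alpha\eta=ay-\eta^2$. On $[(\alpha-\xi)/d,\alpha/d]$ the derivative of $F$ is at most $\alpha'(\eta+\xi)+\eta d\le yd$. Since $G=\xi(x+y)$, it follows that
$$F\big((\alpha-\xi)/d\big)\ge ay-\eta^2-\xi y\ge ax-\eta^2-G.$$
On the other hand, $a\le d\le 2a$ and (10) give
$$F(-1/4)\le\alpha'a-ay/4\le\alpha'a-a\xi-G\le ax-\eta^2-G.$$
We can therefore choose a solution of (15) with
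$$-1/4\le\theta\le(\alpha-\xi)/d. \tag{16}$$
In particular, $|\theta|\le1-\eta$.

*Type 2.* Put $\ell=c-\alpha$, so that $0<\ell<2\eta$ and $x=|\eta-\ell|<\eta'$. Put $B=\ell-\sigma$. The definition of $\eta'$ gives
$$\big(\sigma+2(\eta-\eta')\big)(\eta+\eta')=\eta^2-y^2\le\eta^2-x^2=\ell(2\eta-\ell). \tag{17}$$
Hence $\sigma\le\eta$. The left side of (17) is then at least $2\eta\sigma$, and also at least $2\eta'\sigma+\ell(\eta-\eta')$. Consequently,
$$B\ge\frac{\ell^2}{2\eta},\qquad 2\eta'\sigma\le\ell(\eta+\eta'-\ell). \tag{18}$$
At a crossing $\ell=\eta+x$, so $B\ge\ell/2$ and $\sigma\le c/2$. Define
$$p=\frac{\ell a-\sigma\eta-G}{d}=\frac\alpha d\,\ell+\frac{2\eta}d\cdot\frac B2-\frac Gd,\qquad q=\frac{\eta-p}{\eta'}. \tag{19}$$
We claim that $p\ge0$ and $|q|\le1$, and that $|q|\le1-\eta$ at a crossing.

If the step is not a crossing, then $G=0$. By (17), $\sigma+2(\eta-\eta')\le\eta-x=\ell$. Thus $\eta-\eta'\le B/2\le p\le\ell\le\eta$, and $0\le q\le1$.

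At a crossing, (10) gives $p\ge B/2-G/d\ge\eta/5$, so $q\le8/9\le1-\eta$. Also $p\le(\eta+x)a/d\le\eta+x\alpha/d$, so $-q\le\alpha/d\le1-\eta$. This proves the claim.

Now put
$$w'=qw+\sqrt{2(1-q^2)}\,z_n,\qquad v'=w'/2+z_n'/\sqrt2 .$$
Then (13) holds. Since $(M,M')=q\eta'd=(\eta-p)d$, so does (14).

The construction is complete, and it remains to prove the inequality in (4). We use the following formulas. If $Y\perp z_n,z_n'$, then at step $n$ the numbers $Z=(Y,v)$ and $Q=(Y,w)$ change as follows:
$$\begin{aligned}&\text{type 1:}\quad Q'=-\theta Q,\quad Z'=-\theta Z-\tfrac12(1-\theta^2)Q;\\&\text{type 2:}\quad Q'=qQ,\quad Z'=Q'/2.\end{aligned} \tag{20}$$
They do not change at a step of type 0. Thus $|Q'|\le|Q|$ always, and $|Q'|\le(1-\eta)|Q|$ at a crossing.

**3. The case $k\le m$.** Put $Q_n=(e_k,w_n)$. By (12),
$$(P_m,e_k)=\alpha_m(v_m,e_k)+\eta_m(Q_m+\sigma_k/c_k)+(R_m,e_k). \tag{21}$$
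We first check that $|Q_k|+\sigma_k/c_k\le1$, using the notation of step $k$.

- For type 0, $Q_k=1$ and $\sigma=0$.
- For type 1, $\sigma=0$ and $-cQ_k=\theta d+\alpha'+2\eta$. By (16), this number lies between $-d/4\ge-c$ and $a+y-\xi=c$.
- For type 2, the equality $(P_k,e_k)=a-c$ gives $Q_k+\sigma/c=(\eta-\ell)/\eta'\le1$. By (18) and $c\ge\ell$, also $-Q_k+\sigma/c=2\sigma/c-(\eta-\ell)/\eta'\le1$.

Apply (20) with $Y=e_k$ to steps $k+1,\dots,m$. If step $k$ is not a crossing, then $(R_m,e_k)=0$, and (21) gives $|(P_m,e_k)|\le\alpha_m+\eta_m=a_m$.

If step $k$ is a crossing, then $\sigma_k/c_k\le1/2$. With $\nu$ as in Lemma 3.2, we get
$$|Q_m|+\sigma_k/c_k\le1-\tfrac12\big(1-(1-\eta_m)^\nu\big).$$
Now (11) and (21) again give $|(P_m,e_k)|\le a_m$.

**4. The case $k>m$.** For $m=k-1$ we have equality in (4). If step $m+1$ has type 0, then $\|P_m-P_{m+1}\|=a_m-a_{m+1}$, so the inequality for $m+1$ implies the inequality for $m$. We may thus assume that $m+1<k$ and that step $m+1$ has type 1 or 2.

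If step $m+1$ has type 1 with $\theta>0$, put $\omega=\theta d_m$. Otherwise put $\omega=0$. Let
$$Y=M_m+\omega v_{m+1},\qquad A=a_m-\omega.$$
By (16), $A\ge\eta_m$. It is enough to prove that
$$|(Y+V_m+R_m,e_k)|\le A. \tag{22}$$

Put $Z_n=(Y,v_n)$, $Q_n=(Y,w_n)$ and $T_n=|Z_n|+|Q_n|/4$. Let $\nu_n$ be the number of crossings among steps $m+1,\dots,n$, and let
$$\kappa=1-\eta_{k-1},\qquad\varphi(\nu)=A(1+\kappa^\nu)/2.$$
For $m<n\le k$, consider the last step of nonzero type among $m+1,\dots,n$. We claim that:

- **(I)** if it has type 1, then $T_n\le\varphi(\nu_n-1)$ and $|Q_n|\le A/2$;
- **(II)** if it has type 2, then $\alpha_n=0$, $Z_n=Q_n/2$ and $|Z_n|\le\varphi(\nu_n)$.

First let $n=m+1$. For type 2 we have $|Z_n|=|q|d/2\le|q|A$, which gives (II). For type 1, note that $\psi$ increases on $[-1/4,\alpha/d]$, so $0<\psi(\theta)\le a$. If $\theta>0$, then $Q_n=0$ and $-Z_n=\psi(\theta)-\theta d\in[-\eta_m,A]$. If $\theta\le0$, then $|Q_n|=|\theta|d\le A/2$ and $T_n\le d/2-|\theta|a+|\theta|d/4\le A$. In both cases (I) holds.

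At later steps (20) applies. Steps of type 0 preserve (I) and cannot occur after (II). Writing $\nu=\nu_{n-1}$, we have four remaining transitions.

- From (I) by type 1: $|Q'|\le A/2$ and $T'\le|\theta|T+(1-|\theta|)|Q|\le\varphi(\nu)$, since $|\theta|\le\kappa$.
- From (I) by type 2: $|Z'|\le A/4$.
- From (II) by type 1: here $\alpha=0$, so $-1/4\le\theta\le0$. Then $|Z'|\le(1-|\theta|)|Z|$ and $|Q'|=2|\theta||Z|\le A/2$. Hence $T'\le|Z|\le\varphi(\nu)$.
- From (II) by type 2: $|Z'|=|q||Z|\le\varphi(\nu)$. At a crossing, $|Z'|\le\kappa\varphi(\nu)\le\varphi(\nu+1)$.

This proves the claim.

We now use the notation of step $k$, with $\nu=\nu_{k-1}$ and with (I), (II) referring to the index $k-1$. Let $X=(Y+V_m,e_k)$. We show that
$$|X|\le\begin{cases}A,&\text{if step }k\text{ is not a crossing},\\ A-\frac A4(1-\kappa^\nu),&\text{if step }k\text{ is a crossing and }\nu\ge1.\end{cases} \tag{23}$$

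*Type 0.* Here $X=Z$, and (I) gives $|X|\le A$.

*Type 1.* Here $cX=\alpha Z+\eta(1+\theta)Q-\alpha'Z'$, and $|Z'|\le\varphi(\nu)$. In case (I), the first two terms contribute at most $\alpha\varphi(\nu-1)+\eta A\le d\varphi(\nu)$ in modulus, because $\alpha/d\le\kappa$. In case (II) we have $\alpha=0$ and $\theta\le0$, so they again contribute at most $d\varphi(\nu)$. Since $d+\alpha'=c+\xi$, we obtain $|X|\le(1+\xi/c)\varphi(\nu)$. For $\nu\ge1$, (10) gives $\xi/c\le\eta/4\le(1-\kappa^\nu)/4$, and (23) follows.

*Type 2.* By (12), $c|X|\le\alpha|Z|+p|Q|+\sigma A$.

In case (II), $\alpha=0$ and (19) gives $2p+\sigma\le c$. Hence $|X|\le(1-\sigma/c)\varphi(\nu)+\sigma A/c$. This yields (23), since $\sigma/c\le1/2$ at a crossing.

In case (I), (18) gives $\ell\le\ell^2/(2\eta)+\eta/2\le B+\eta/2$. By (19), $p\le B+\alpha/4$. Therefore
$$c|X|\le\alpha T+B|Q|+\sigma A\le\alpha\varphi(\nu-1)+(\ell-B/2)A\le cA.$$
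At a crossing, $B\ge\ell/2$ and $\alpha/c=1-\ell/c\le\kappa$, so
$$A-|X|\ge\frac A4\Big(1-\frac\alpha c\,\kappa^{\nu-1}\Big)\ge\frac A4(1-\kappa^\nu).$$
This completes the proof of (23).

If step $k$ is not a crossing, then $(R_m,e_k)=0$, and (23) gives (22). If it is a crossing and $\nu\ge1$, then (22) follows from (23), (11) and $A\ge\eta_m$.

It remains to consider a crossing with $\nu=0$. Then $R_m=R_{k-1}$, (II) holds and $M=\eta w$. The vector $Y-Zw\in H_1$ is orthogonal to $v,w,z_k,z_k'$, and hence to $e_k$. Thus $(Y,e_k)=(Z/\eta)(M,e_k)$. The numbers
$$(M,e_k),\qquad(V_{k-1},e_k)=\sigma\eta/c,\qquad(R_{k-1},e_k)=G/c$$
sum to $\eta$. They are nonnegative, since each of the last two lies in $[0,\eta/2]$. Each of $|(Y,e_k)|$, $|(V_m,e_k)|$ and $|(R_m,e_k)|$ is at most $A/\eta$ times the corresponding number. This gives (22), and (4) is proved.

**5. Divergence and uniqueness.** We have $\|R_n\|\ge\varepsilon e^{-2}$. Since $\tau_n\to\infty$, also $(R_m,R_n)\to0$ as $n\to\infty$ for each fixed $m$. So $\{R_n\}$ is not a Cauchy sequence, and neither is $\{P_n\}$.

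We now remove the ties in (4). For $K\ge1$ take $f^K\in\mathbb R^K$ with strictly decreasing coordinates in the interval $(1,1+\min_{i\le K}c_i)$. Take any realization $r_n^K,e_n^K$ of its greedy expansion in the symmetrized standard basis. The first $K$ steps select the basis vectors in order, and
$$|(r_m^K,e_k^K)|<(r_m^K,e_{m+1}^K)\qquad(m<K,\ k\le K,\ k\ne m+1).$$
The non-strict inequality holds for all $m$ and $k$.

Choose positive $\pi_0,\pi_1,\dots$ with $\sum_{K\ge0}\pi_K^2=1$ and $\sum_{K\ge1}\pi_K^2\|f^K\|^2<\infty$. In the orthogonal sum of all the spaces involved, put
$$\tilde P_n=(\pi_0P_n,\pi_1r_n^1,\pi_2r_n^2,\dots),\qquad\tilde e_n=(\pi_0e_n,\pi_1e_n^1,\pi_2e_n^2,\dots).$$
Then $\|\tilde e_n\|=1$ and $\tilde P_n=\tilde P_{n-1}-c_n\tilde e_n$. Moreover, $|(\tilde P_m,\tilde e_k)|<(\tilde P_m,\tilde e_{m+1})$ whenever $k\ne m+1$.

Let $D=\{\pm\tilde e_n\}_{n\ge1}$, let $H$ be its closed span, and let $f$ be the orthogonal projection of $\tilde P_0$ onto $H$. Projection preserves inner products with elements of $D$. Hence $\sum c_n\tilde e_n$ is the only realization of the greedy expansion of $f$. Its partial sums $\tilde P_0-\tilde P_n$ are not a Cauchy sequence. Theorem 2.1 is proved. □

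## 4 Proof of Theorem 2.2

We first compare (2) with other sequences that stay above the level $\delta/S_n$.

**Lemma 4.1.** *Let $a_n\ge\delta/S_n$ for all large $n$, and put $\mu_n=\big|a_n-|a_{n-1}-c_n|\big|$. If $\sum\mu_n/S_n<\infty$, then (3) converges for this $\delta$. In particular, if (3) converges for some $\delta$, then it converges for all smaller positive values.*

**Proof.** Let $E_n=|a_n-b_n|$. For large $n$ we have $E_n\le E_{n-1}+\mu_n-\lambda_n$. If $\lambda_n=0$, this is the triangle inequality. If $\lambda_n>0$, it follows from $b_n=\delta/S_n\le a_n$, which gives $E_n=a_n-|b_{n-1}-c_n|-\lambda_n$. Thus
$$\frac{\lambda_n}{S_n}\le\frac{\mu_n}{S_n}+\frac{E_{n-1}}{S_{n-1}}-\frac{E_n}{S_n},$$
and summation proves the first assertion. For the second, take $a_n=b_n(\delta)$. □

The argument below uses the quantities $a_nS_n$ and $h_n$ from [4, Section 4]; see also [2]. In particular, the monotonicity of $h_n$ and the final passage to the limit are Lemmas 4.2 and 4.3 of [4]. The additional point is that the decrements of $h_n^2$ control the series (3).

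Consider any realization. Put
$$a_n=(r_n,e_{n+1}),\qquad x_n=|a_{n-1}-c_n|,\qquad h_n^2=\|r_n\|^2-a_n^2\ge0.$$
Since $D$ is symmetric, $a_n\ge|(r_n,e_n)|=x_n$. Also $\|r_n\|^2=h_{n-1}^2+x_n^2$. Therefore
$$h_{n-1}^2-h_n^2=a_n^2-x_n^2\ge a_n(a_n-x_n)\ge0,$$
and $\sum a_n(a_n-x_n)<\infty$. If $\liminf a_nS_n$ were positive, we would have $\sum(a_n-x_n)/S_n<\infty$. By Lemma 4.1, (3) would then converge for some $\delta$. Hence $\liminf a_nS_n=0$.

Given $\varepsilon>0$, choose a finite linear combination of elements of $D$ within distance $\varepsilon$ of $f$. Let $K$ be the sum of the moduli of its coefficients. Then
$$\|r_n\|^2=(r_n,f)-\sum_{k\le n}c_k(r_n,e_k)\le\varepsilon\|r_n\|+(K+S_n)a_n. \tag{24}$$
It follows that $\liminf\|r_n\|\le\varepsilon$. Thus $\liminf\|r_n\|=0$, and the nonincreasing sequence $h_n^2$ tends to zero.

Finally, $x_n\le\max\{a_{n-1},c_n\}$ gives
$$\|r_n\|^2\le\max\{\|r_{n-1}\|^2,\ h_{n-1}^2+c_n^2\}.$$
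The second entry tends to zero and $\liminf\|r_n\|=0$, so $r_n\to0$. □

## 5 Proofs of Theorems 2.3 and 2.4

Suppose that a sequence satisfying (1) is not universal, and fix $\delta$ for which (3) converges. By Kronecker's lemma, $\lambda_1+\dots+\lambda_n=o(S_n)$.

We always have $b_k-b_{k-1}\le\lambda_k+c_k$. If $k\ge2$ and $c_kS_k\le\delta$, then $c_k\le b_{k-1}$ and $b_k-b_{k-1}=\lambda_k-c_k$. Since $\{b_k\}$ is bounded, summation gives
$$2\sum_{m<k\le n,\ c_kS_k\le\delta}c_k\le S_n-S_m+o(S_n) \tag{25}$$
as $n\to\infty$, uniformly in $1\le m<n$.

**Proof of Theorem 2.3.** (a) We prove a slightly stronger sufficient condition: a sequence satisfying (1) is universal if
$$\liminf_{m\to\infty}\ S_m\sup_{k>m}c_k=0. \tag{26}$$
Suppose that it is not, and take $\delta$ as above. There are arbitrarily large $m$ with $3S_m\sup_{k>m}c_k\le\delta$. Let $n$ be the first index with $S_n\ge2S_m$. For large $m$ we have $S_n\le3S_m$, so $c_kS_k\le\delta$ for all $m<k\le n$. Then (25) gives $S_n/2\le S_n-S_m=o(S_n)$, a contradiction. For nonincreasing sequences, $\liminf c_nS_n=0$ implies (26).

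Conversely, let $\{c_n\}$ be nonincreasing with $\liminf c_nS_n>0$. Take $a_n=c_{n+1}/2$ in Lemma 4.1. Then $\liminf a_nS_n>0$, and the numbers $\mu_n=(c_n-c_{n+1})/2$ are summable. So (3) converges for some $\delta$, and Theorem 2.1 applies.

(b) The first assertion follows from (25) with $m=1$. For the second, suppose that the sequence is not universal. Let $J_n$ be the sum of the $c_k$ with $k\le n$ and $c_kS_k>\delta$. By (25), $J_n\ge S_n/3$ for large $n$. Summation by parts gives
$$\sum_{k\le n}c_k^2\ge\delta\sum_{k\le n}\frac{J_k-J_{k-1}}{S_k}\ge\frac\delta3\sum_{k\le n}\frac{c_k}{S_k}-O(1)=\Big(\frac\delta3+o(1)\Big)\ln S_n .$$

(c) Since $\lambda_n\le\delta/S_n$, the convergence of $\sum S_n^{-2}$ implies that of (3). Apply Theorem 2.1. □

**Proof of Theorem 2.4.** If $\liminf u_nU_n=0$, then every sequence $c_n\asymp u_n$ satisfies (26). Otherwise $\{u_n\}$ itself is not universal, by Theorem 2.3(a). This proves the first assertion. The necessity in the second assertion follows from Theorem 2.3(c).

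It remains to construct a universal sequence when $\sum U_n^{-2}=\infty$ and $\rho=\inf u_nU_n>0$. We shall choose $c_n\in[u_n/4,2u_n]$. For any such choice and any $\delta\le\rho/64$, we have $\delta/S_n<u_{n+1}/4$.

Fix such a $\delta$ and suppose that finitely many coefficients have been chosen. Continue by the rule
$$c_n=\begin{cases}\min\{b_{n-1}(\delta),2u_n\},&b_{n-1}(\delta)\ge u_n/4,\\ u_n,&b_{n-1}(\delta)<u_n/4.\end{cases}$$
Since $\sum u_n=\infty$, after finitely many steps we have $b_{n-1}\le2u_n$. From then on, two situations alternate.

- If $u_n/4\le b_{n-1}\le2u_n$, then $c_n=b_{n-1}$ and $\lambda_n=b_n=\delta/S_n<u_{n+1}/4$.
- If $b_{n-1}<u_n/4$, then $b_n\in[3u_n/4,u_n]\subset[u_{n+1}/4,2u_{n+1}]$.

So every second term of (3) equals $\delta/S_n^2\ge\delta/(4U_n^2)$. As $\{U_n^{-2}\}$ is monotone and not summable, finitely many further steps increase the partial sum of (3) by at least 1.

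Carry out such stages one after another, using each of the values $\delta=\rho/(64i)$, $i\in\mathbb N$, infinitely often. Then (3) diverges for all these values, and by Lemma 4.1 for all $\delta>0$. Theorem 2.2 completes the proof. □

**Remark 5.1.** The strict inequality in Theorem 2.3(b) cannot be replaced by a non-strict one.

**Proof.** Put $\beta_j=j^{-1/2}/4$ and build the sequence from blocks. Block $j$ consists of the coefficient $j^{-1/4}$ followed by equal coefficients with sum $j^{-1/4}-\beta_j-\beta_{j+1}$. Take so many of the latter that they satisfy $c_kS_k\le1/j$. In block $j$ we have $S_n\asymp j^{3/4}$, and for every $\delta$ the ratio in Theorem 2.3(b) tends to $1/2$.

Let $a_0=\beta_1$ and $a_n=|a_{n-1}-c_n|$. This sequence enters block $j$ with the value $\beta_j$ and is at least $\beta_{j+1}$ throughout the block. Thus $a_nS_n\to\infty$. By Lemma 4.1 and Theorem 2.1, the coefficient sequence is not universal. □

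## 6 Generalization

In [4, Section 5] the condition $c_n=o(1/\sqrt n)$ was extended to expansions in an *exhaustion* of $D$. This is an increasing sequence of symmetric sets $D_n$ with union $D$, and $e_n\in D_n$ is chosen to maximize $(r_{n-1},e)$ over $D_n$. Our criterion holds in this setting without change.

**Theorem 6.1.** *Let positive numbers $c_n$ satisfy (1). If (3) diverges for every $\delta>0$, then for every element $f$ all realizations of its greedy expansion, in any exhaustion of any symmetric unit-normed dictionary, converge to $f$. Otherwise there is a divergent expansion with a unique realization in an exhaustion by finite sets.*

**Proof.** In Section 4, the bound $|(r_n,e)|\le a_n$ was applied only to $e_1,\dots,e_n$ and to finitely many fixed elements of $D$. The former always belong to $D_{n+1}$, and the latter do so for large $n$. Hence (24) holds for large $n$, and the rest of the proof is unchanged.

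For the second assertion, take $D_n=\{\pm\tilde e_1,\dots,\pm\tilde e_n\}$ in the example of Section 3. □

## 7 Conclusion

For exact greedy selection in real Hilbert spaces, the positive coefficient sequences that guarantee convergence are completely described by (1) and the one-dimensional recursion (2). For nonincreasing sequences satisfying (1), the deciding quantity is $c_nS_n$. Non-monotone universal sequences can be larger in order than $1/\sqrt n$, and among the orders considered in Theorem 2.4 the exact limit is $\sum U_n^{-2}=\infty$.

The proof of Theorem 2.2 relies on the inequality $a_n\ge|a_{n-1}-c_n|$, which may fail for a weakness parameter less than 1. We do not obtain a criterion in that case or in Banach spaces.
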